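# Minimax Regret Treatment Choice with Covariates and Sequential Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker must choose between two treatments for each of $K$ covariate groups. She can first experiment on $N$ subjects, choosing each subject's group and treatment in light of all earlier outcomes. Outcomes lie in $[0,1]$ and are otherwise unrestricted. I consider a design without tuning parameters: keep a running score for every group, sample the group whose score is closest to zero, and finally treat each group according to the sign of its score.

If the groups have equal population shares, this design achieves exact finite sample minimax regret among all sequential designs, for every $K$ and every $N$ above a threshold. The threshold depends on $K$ and is not made explicit. The value of the problem and a least favorable prior are identified. For arbitrary shares, I give a lower bound on regret at every sample size. A weighted version of the design attains it asymptotically when every group's nominal sample is large but a vanishing fraction of the total. In large samples, the saving in subjects relative to the best fixed stratification is about 21% with two equal groups and approaches 40% with many.

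**Keywords:** Minimax regret, treatment choice, covariates, adaptive experiments, thresholding bandits, finite sample theory.

## 1 Introduction

Manski (2004) asked how sample data should guide treatment choice when subjects differ in an observable covariate. Stoye (2009, 2012) gave exact minimax regret answers. A covariate with a very small effect should be ignored, and once the sample is large relative to the possible effect, each covariate group should be analyzed on its own. The design of the experiment may be a choice variable in Stoye (2012), but a footnote rules out designs that respond to earlier outcomes.

Without covariates, this restriction costs nothing (Schlag (2006)). With covariates it does, because subjects can be moved from groups where the evidence is clear to groups where it is not. The groups then compete for a common sample, and the additive structure behind the existing results disappears.

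I solve the sequential problem for any number of equally large groups and all sufficiently large sample sizes. The solution always samples the group whose score is closest to zero, where the score is the one that is optimal without covariates. Optimality is exact at each such sample size, and treatment effects need not be equal or bounded away from zero. The main difficulty is the worst case. Nature could give some groups tiny effects, so that they absorb the sample, and give others large effects, so that mistakes are costly. I show that she does best by making all effects equally large. For many groups of unequal size, I find the sharp asymptotic constant and a design that attains it.

The closest earlier result is due to Adusumilli (2022). He solves the minimax regret problem for one group in a diffusion experiment with a cost per observation, and finds that optimal stopping saves about 40% of the expected sample. His constant reappears below as the number of groups grows. With a fixed total sample and finitely many groups, the problem does not decompose into such stopping problems. Schlag (2006), Manski and Tetenov (2016), and Hu et al. (2024) study stratifications that are fixed in advance. Shahverdikondori et al. (2026) study worst-case rates when the experimenter selects subpopulations.

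The problem is also a thresholding bandit whose loss is the sum of the gaps of misclassified arms. Locatelli et al. (2016), Tao et al. (2019), and Ouhamma et al. (2021) propose index rules for this and related losses and bound their errors. The last of these papers reports that adaptive rules outperform even an oracle's fixed allocation in simulations, and points to guarantees for this phenomenon as a direction for research. Chen et al. (2015) treat a Bayesian version by approximate dynamic programming. I know of no earlier exact minimax regret solution with two or more groups.

Section 2 describes the problem and the known benchmark. Section 3 treats equal groups, section 4 treats unequal ones, and section 5 concludes. The text explains the ideas, and the appendix contains the proofs.

## 2 Setting the Stage

### 2.1 The Decision Problem

A covariate takes values $x\in\{1,\dots,K\}$ with known shares $p_x>0$. A state of the world $s$ specifies, for every $x$, the distribution of potential outcomes $(Y_{0x},Y_{1x})\in[0,1]^2$. All such states are possible. Write $\mu_{tx}=\mathbb EY_{tx}$ and $\Delta_x=\mu_{1x}-\mu_{0x}$.

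At each date $n=1,\dots,N$, the decision maker picks a group $x_n$ and a treatment $t_n$ and observes a fresh draw $y_n$ of $Y_{t_nx_n}$. Her choices may be randomized and may depend on everything seen so far. After date $N$, she assigns treatment 1 to a fraction $\delta_x$ of group $x$. I call the whole plan a *design*. Its regret in state $s$ is
$$\sum_x p_x\big(\max\{\Delta_x,0\}-\Delta_x\,\mathbb E\delta_x\big).$$
The minimax regret value $R^*(N,p)$ is the infimum over designs of the supremum of regret over states.

All designs proposed below assign treatment by a fair coin and use the binary randomization of Schlag (2006): $y_n$ is replaced by a draw $\tilde y_n\in\{0,1\}$ with mean $y_n$. The *score* of group $x$ is
$$I_x=\sum_{n:\,x_n=x}(2t_n-1)(2\tilde y_n-1),$$
summed over the subjects seen so far. It is a random walk with steps $\pm1$ of mean $\Delta_x$. The *sign rule* sets $\delta_x=1$, $1/2$, or $0$ as the final score is positive, zero, or negative.

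### 2.2 Existing Results

Define
$$\Lambda=\sum_xp_x^{2/3},\qquad n_x=Np_x^{2/3}/\Lambda,\qquad \gamma_0=\max_{a\ge0}a\Phi(-a)\approx0.1700,$$
where $\Phi$ is the standard normal c.d.f. I call $n_x$ the nominal sample of group $x$. The following benchmark combines Canner (1970), Schlag (2006), and Stoye (2009). See also Hu et al. (2024).

**Proposition 1** *(i) If $K=1$, coin flips followed by the sign rule achieve minimax regret. The value $R^B(N)$ satisfies $\sqrt N R^B(N)\to\gamma_0$.*

*(ii) If group sample sizes $N_x$ are fixed in advance, minimax regret is achieved by applying (i) to each group. The value is $\sum_xp_xR^B(N_x)$. As $\min_x n_x\to\infty$, its minimum over stratifications is $(\gamma_0+o(1))\Lambda^{3/2}/\sqrt N$, attained to first order by $N_x\approx n_x$.*

## 3 Introducing Sequential Sampling

### 3.1 The Leveling Design

Throughout this section, $p_x=1/K$ and $K\ge2$. The *leveling design* is as follows.

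1. Before sampling, put the groups in a uniformly random order.
2. At each date, sample the group with the smallest $|I_x|$, breaking ties by that order.
3. After $N$ subjects, apply the sign rule.

Thus all absolute scores are raised to 1, then all are raised to 2, and so on until the sample is used up. The sampling rule does not depend on $N$. By symmetry, regret depends on the state only through $(|\Delta_1|,\dots,|\Delta_K|)$. Denote this function on $[0,1]^K$ by $R_N$.

For $\Delta\in[0,1]$, let $\pi_\Delta$ be the following prior. Outcomes are binary, and independently across groups, $(\mu_{0x},\mu_{1x})$ equals $\big(\frac{1-\Delta}2,\frac{1+\Delta}2\big)$ or $\big(\frac{1+\Delta}2,\frac{1-\Delta}2\big)$ with equal probability.

**Proposition 2** *Let the $K\ge2$ groups have equal shares. There is a finite $N_0(K)$ such that, for every $N\ge N_0(K)$:*

*(i) Every maximizer of $R_N$ has the form $(\Delta^*,\dots,\Delta^*)$.*

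*(ii) The leveling design achieves minimax regret among all designs, and $\pi_{\Delta^*}$ is least favorable.*

Let $T(\ell)$ be the time at which a $\pm1$ walk with mean step $\Delta$ first reaches $\pm\ell$. Let $M_{i\ell}$ be a sum of $i$ copies of $T(\ell+1)$ and $K+1-i$ copies of $T(\ell)$, all independent.

**Corollary 3** *Let the groups have equal shares.*

*(i) For $N\ge N_0(K)$, and with $\lambda=\operatorname{artanh}\Delta$,*
$$R^*(N,p)=\max_{0<\Delta<1}\frac{\Delta}{2K}\sum_{i=1}^K\sum_{\ell\ge0}\big[\tanh(\lambda(\ell+1))-\tanh(\lambda\ell)\big]\Pr(M_{i\ell}>N).$$

*(ii) As $N\to\infty$ with $K$ fixed,*
$$\sqrt N R^*(N,p)\to v_K=\max_{a\ge0}\frac a2\sum_{i\ge0}\beta_i\Pr(\chi^2_{2i+1}>a^2),$$
*where the weights $\beta_i$ are defined by $\sum_i\beta_iw^{2i}=\int_0^\infty\cosh^{K-1}(wv)\operatorname{sech}^{K+1}(v)\,dv$.*

As in Stoye (2012), the proof verifies an equilibrium of a game against Nature. The decision maker's side is the easy one. Under $\pi_\Delta$, an observation raises the expected quality of the current decision only if it is drawn from a group whose score is zero. She therefore wants as many such draws as possible, and sampling the smallest absolute score is the fastest way to get them. Greedy rules are known to be optimal in related symmetric search problems (Castañón (1995)).

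Nature's side is harder. Raising one effect increases the stakes in that group, makes its sign easier to learn, and releases subjects to all other groups. Regret is therefore neither monotone nor separable in the effects. The argument has three parts.

First, the sample typically runs out while some group is between two levels. An exact identity removes this complication. In essence, a group's error probability is as if the group always ended on a level but had to share the sample with an independent copy of itself. This is why $K+1$ passage times appear in corollary 3.

Second, as $N$ grows, the final level solves one equation in independent exponential variables. Differentiating that equation shows that limiting regret is strictly concave in any transfer of effect size between two groups, on a region that contains all its maximizers.

Third, the derivatives of finite sample regret converge as well. So for large $N$, regret is itself strictly concave in such transfers near its maximizers. It is also exactly symmetric. Its maximizers must then lie exactly on the diagonal, which is why proposition 2 has no error term.

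### 3.2 Limiting the Effect of Covariates

Stoye (2012) imposes $|\mu_{tx}-\mu_{tx'}|\le\kappa$ for all $t,x,x'$. The solution survives this restriction.

**Corollary 4** *Fix $K\ge2$ equal groups and $\kappa>0$, and restrict the state space as just described. For all sufficiently large $N$, the leveling design achieves minimax regret and the value is that of corollary 3(i).*

Stoye's finding that large samples should be analyzed group by group thus remains true of the final decision. It does not extend to sampling, where every group's data affect how much is learned about every other group.

Table 1 shows the size of the gain. Its last row is the fraction of the fixed stratified sample that the leveling design needs to guarantee the same regret when samples are large. About half of the largest possible saving is already available with a binary covariate.

| $K$ | 1 | 2 | 3 | 4 | $\infty$ |
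|---|---|---|---|---|---|
| $v_K/\sqrt K$ | 0.170 | 0.151 | 0.145 | 0.141 | 0.131 |
| $v_K^2/(K\gamma_0^2)$ | 1 | 0.792 | 0.725 | 0.692 | 0.598 |

Table 1: Numerical values from proposition 1, corollary 3, and proposition 5.

## 4 Introducing Unequal Groups

With general shares, the *weighted leveling design* samples the group with the smallest $|I_x|/p_x^{1/3}$ and is otherwise unchanged. Define
$$\gamma_*=\max_{u\ge0}\frac{\sqrt{u\tanh u}}{1+\exp(2u)}\approx0.1314 .$$

**Proposition 5** *(i) For all $N$, $K$, and $p$,*
$$R^*(N,p)\ge\Big(1-\frac KN\Big)\frac{\gamma_*\Lambda^{3/2}}{\sqrt N}.$$

*(ii) Along any sequence of problems with $\min_xn_x\to\infty$ and $\max_xn_x/N\to0$, the maximal regret of the weighted leveling design is $(\gamma_*+o(1))\Lambda^{3/2}/\sqrt N$.*

**Corollary 6** *With equal shares, the ratio of the leveling design's maximal regret to $R^*(N,p)$ tends to 1 whenever $N/K\to\infty$, however $K$ varies.*

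When all nominal samples are large, no sequential design can therefore save more than about $1-(\gamma_*/\gamma_0)^2\approx40\%$ of the subjects, whatever the shares.

The intuition for (ii) is that with many groups, the final level is nearly deterministic. Each group then faces a sequential probability ratio test, and the shadow price of a subject plays the role of the sampling cost in Adusumilli (2022). The two scalar inequalities in the proof express the saddle point of that one-group problem. The leveling design finds the appropriate boundary without knowing the state and never exceeds its sample.

## 5 Conclusion

The score that solves treatment choice without covariates also determines whom to sample next when covariates are present. For equal groups and large enough samples, the resulting design is exactly minimax regret, and it needs substantially fewer subjects than any fixed stratification.

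Three limitations remain. The proof gives no numerical value for $N_0(K)$. I conjecture that leveling is optimal at every $N$ but have not proved it; for any given $N$, lemma A.1 shows that it suffices to check that the polynomial $R_N$ attains its maximum on the diagonal. With a few groups of unequal size, proposition 5 provides only a lower bound. Finally, each outcome must be observed before the next subject is enrolled. With delayed outcomes the lower bounds still hold, but the designs would have to be modified.

## A Proofs

### Preliminaries

For $u\ge0$, define
$$f(u)=\frac{1-\tanh u}2=\frac1{1+e^{2u}},\quad \rho(u)=uf(u),\quad \eta(u)=u(1+\tanh u),\quad d(u)=u\tanh u-1 .$$
Then
$$\rho'=f\,(1-\eta),\qquad \rho''=d\operatorname{sech}^2u,\qquad \chi:=\rho-u\rho'=\tfrac12u^2\operatorname{sech}^2u,\qquad \chi'=-u\rho''.$$
The root of $d$ lies in $(1.19,1.2)$. There $\chi$ attains its maximum $(u^2-1)/2$, so $\chi\le0.22$. The function $\rho$ increases up to the root $u_0=0.63923\ldots$ of $\eta=1$ and decreases afterwards. Its maximum is $\rho_0=u_0-1/2$.

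**Symmetric priors.** Fix magnitudes $\Delta_x\in[0,1)$ and let $\lambda_x=\operatorname{artanh}\Delta_x$. Magnitude 1 is covered by continuity. Draw independent fair signs $\theta_x$, and let outcomes be binary with $\mu_{1x}=1-\mu_{0x}=(1+\theta_x\Delta_x)/2$.

A score increment then has mean $\theta_x\Delta_x$ under either treatment. For any design, the posterior mean of $\theta_x$ is $\tanh(\lambda_xI_x)$. So the sign rule is Bayes, and its error probability in group $x$ is
$$q_x=\mathbb Ef(\lambda_x|I_x|)=\tfrac12(1-\Delta_x\mathbb EZ_x),\tag{1}$$
where $Z_x$ counts the subjects drawn from $x$ while $I_x=0$. For the second equality, note that the posterior mean is a martingale that cannot jump across zero. Its absolute value therefore has no drift away from zero, and it rises by $\Delta_x$ with each draw at zero. This also shows that $f(\lambda_x|I_x|)$ is a supermartingale.

The leveling designs depend only on absolute scores. Their error probabilities do not depend on the signs, so (1) holds for them in every state with these magnitudes.

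**Passage times.** A sampled group at level $|I_x|=\ell\ge1$ moves up with probability $(1+\Delta_x\tanh(\lambda_x\ell))/2$, which increases in $\Delta_x$. Two such chains started at zero have the same parity, so they can be coupled without crossing. Hence $T(\ell)$ is stochastically decreasing in $\Delta$. Wald's identity and the moments at $\Delta=0$ give
$$\mathbb ET(\ell)=\ell\tanh(\lambda\ell)/\Delta\le\ell^2,\qquad \mathbb ET(\ell)^2\le2\ell^4.\tag{2}$$

**Lemma A.1** *With equal shares, the leveling design is Bayes against $\pi_\Delta$ for all $N$ and $\Delta$.*

*Proof.* By (1), it suffices to show that leveling maximizes $\mathbb E\sum_xZ_x$. I use the stack construction of Diaconis and Fulton (1991) and a least action argument as in Fey et al. (2010).

For each level $\ell$, draw in advance an independent sequence of up and down moves with the probabilities above. All moves from level 0 are up. Whenever a design samples a group at level $\ell$, apply the next unused move of that sequence. The sign of a score leaving zero is decided by a separate coin. This generates the correct distribution of data for every design.

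Let $u_\ell(k)$ and $d_\ell(k)$ count the up and down moves among the first $k$ in sequence $\ell$. After $k_\ell$ draws at each level $\ell$, the number of groups at levels up to $\ell$ is $K-u_\ell(k_\ell)+d_{\ell+1}(k_{\ell+1})$.

Suppose some design makes its $i$-th draw at level 0 on date $n\le N$, and let $(k_\ell)$ be its counts just before. Then $k_0=i-1$ and $\sum_\ell k_\ell=n-1$. Since some group is at level 0,
$$K-u_\ell(k_\ell)+d_{\ell+1}(k_{\ell+1})\ge1\quad\text{for all }\ell.$$
Run leveling on the same sequences until it is first about to exceed one of these counts, say at level $\ell$. This happens by date $n$. Its counts then satisfy $k^*_\ell=k_\ell$ and $k^*_j\le k_j$ for all $j$. If $\ell\ge1$, no group is below level $\ell$, so
$$0=K-u_{\ell-1}(k^*_{\ell-1})+d_\ell(k_\ell)\ge K-u_{\ell-1}(k_{\ell-1})+d_\ell(k_\ell)\ge1,$$
a contradiction. Hence $\ell=0$, and leveling makes its $i$-th draw at level 0 by date $n$. ∎

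Now allow general shares and condition on the tie-breaking order. Let *stage* $(x,\ell)$ consist of the draws that take $|I_x|$ from its first visit to $\ell$ to its first visit to $\ell+1$. Weighted leveling executes stages without interruption, in increasing order of $\ell/\sqrt{n_x}$. During stage $(x,\ell)$, each other group $j$ rests at a deterministic level $\ell_j\le\ell\sqrt{n_j/n_x}+1$. With equal shares, $\ell_j=\ell+1$ if $j$ precedes $x$, and $\ell_j=\ell$ otherwise.

**Lemma A.2** *Let $T_j$ denote the passage times of group $j$, and let $T_x'$ be an independent copy of $T_x$. Under weighted leveling, for $\Delta_x>0$,*
$$q_x=\frac12\sum_{\ell\ge0}\big[\tanh(\lambda_x(\ell+1))-\tanh(\lambda_x\ell)\big]P_\ell=\frac12\int_0^\infty\operatorname{sech}^2(v)\,P_{\lfloor v/\lambda_x\rfloor}\,dv,\tag{3}$$
*where $P_\ell=\Pr\big(T_x(\ell)+T_x'(\ell+1)+\sum_{j\ne x}T_j(\ell_j)>N\big)$. In particular, $q_x$ is nonincreasing in $\Delta_j$ for $j\neq x$. If $N\ge2K+2$, then*
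$$\Delta_xq_x\le7/(n_x\Delta_x).\tag{4}$$

*Proof.* Drop the subscript $x$, and let $I(t)$ be the score after $t$ draws from this group. For $0<\zeta<1$, define $\vartheta>0$ by $\cosh\vartheta=\zeta^{-1}\cosh\lambda$. The likelihood of a path relative to the symmetric walk is $e^{\lambda I(t)}/\cosh^t\lambda$. Therefore
$$\mathbb E\zeta^{T(\ell)}=\frac{\cosh(\lambda\ell)}{\cosh(\vartheta\ell)},\qquad \sum_t\zeta^t\Pr\big(I(t)=0,\ t<T(\ell)\big)=\frac{\tanh(\vartheta\ell)}{\tanh\vartheta}.\tag{5}$$
The first formula follows from the martingale $\cosh(\vartheta I(t))/\cosh^t\vartheta$ of the symmetric walk. The second is the value at $i=0$ of that walk's killed Green's function $\sinh(\vartheta(\ell-|i|))/(\tanh\vartheta\cosh(\vartheta\ell))$.

Differencing the second formula in $\ell$ gives
$$\Delta\sum_t\zeta^{t+1}\Pr\big(I(t)=0,\ T(\ell)\le t<T(\ell+1)\big)=\frac{\sinh\lambda}{\cosh(\vartheta\ell)\cosh(\vartheta(\ell+1))}.$$
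By the first formula, the right side equals
$$\big[\tanh(\lambda(\ell+1))-\tanh(\lambda\ell)\big]\,\mathbb E\zeta^{T(\ell)+T'(\ell+1)}.$$
If draw $t+1$ from this group belongs to stage $(x,\ell)$, it takes place exactly when $t+1+\sum_{j\ne x}T_j(\ell_j)\le N$. The other groups' passage times are independent of this group's walk. Comparing coefficients of $\zeta$ thus gives
$$\Delta\,\mathbb EZ=\sum_\ell\big[\tanh(\lambda(\ell+1))-\tanh(\lambda\ell)\big](1-P_\ell),$$
and (1) yields (3).

For (4), put $b=\ell/\sqrt{n_x}$. Among the $K+1$ passage times in $P_\ell$, those to level 0 or 1 total at most $K+1\le N/2$. Any other has a level of at most $2b\sqrt{n_j}$, so by (2) their total mean is at most $8b^2N$. Markov's inequality gives $P_\ell\le16b^2$. Insert this in (3), and use $\lambda_x\ge\Delta_x$ and $\int_0^\infty v^2\operatorname{sech}^2v\,dv=\pi^2/12$. ∎

### Nature's Limiting Problem

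Let $m=K+1\ge3$ and $c_i=(i-\frac12)^2\pi^2$, so that $\cosh v=\prod_{i\ge1}(1+v^2/c_i)$. Let $E_{ji}$, for $0\le j\le K$ and $i\ge1$, be independent standard exponential variables. Put
$$\tau_j(L,a)=\sum_i\frac{2E_{ji}}{c_i/L^2+a^2},\qquad\text{so that}\qquad \mathbb Ee^{-s\tau_j(L,a)}=\frac{\cosh(aL)}{\cosh(L\sqrt{a^2+2s})}.\tag{6}$$
This is the classical law of the exit time from $(-L,L)$ of Brownian motion with drift $a$.

Fix $a\in[0,\infty)^K$ and a group $x$, and set $a_0=a_x$. Define $b_x>0$ by $\sum_{j=0}^K\tau_j(1/b_x,a_j)=m$. Equivalently,
$$\sum_{j,i}\frac{w_{ji}}{b_x^2+a_j^2/c_i}=1,\qquad w_{ji}=\frac{2E_{ji}}{mc_i}.\tag{7}$$
Almost surely, the left side is smooth and decreases from $\infty$ to 0 in $b_x$. So $b_x$ is well defined, smooth in $a$, and nonincreasing in each $a_j$. Nature's limiting payoff will be the symmetric function
$$J(a)=\sum_{x=1}^K\mathbb Er_x,\qquad r_x=a_xf(a_x/b_x)=b_x\,\rho(a_x/b_x).$$

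Set $z=0.45$, $\bar a=\sqrt z$, and $S=\sum_{j,i}w_{ji}$. For $a\in[0,\bar a]^K$, let $U_x=\bar a/b_x$. Let $\bar U$ be its value at $a=(\bar a,\dots,\bar a)$. From (7),
$$U_x\le\bar U,\qquad S/z-1/c_1\le U_x^{-2}\le S/z.\tag{8}$$

I need three sets of estimates that hold for all $m\ge3$.

*Moments of $S$.* The variable $S$ is the average of $m$ independent variables with mean 1 and Laplace transform $\operatorname{sech}\sqrt{2s}$. It is also the average of all averages of three of them. By Jensen's inequality, expectations of convex functions of $S$ are largest when $m=3$. Hence
$$\mathbb Ee^{-5S/z}\le\operatorname{sech}^3\sqrt{10/(3z)}<\frac1{445},\qquad \mathbb ES^{-2}\le\frac92\int_0^\infty v^3\operatorname{sech}^3v\,dv<1.9705.\tag{9}$$
Since $2\operatorname{sech}^3=\operatorname{sech}-\operatorname{sech}''$, the last integral equals $6\sum_{i\ge0}(-1)^i[(2i+1)^{-4}-(2i+1)^{-2}]=0.43787\ldots$

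*Tail of $\bar U$.* We have $\bar U>u$ exactly when $\sum_j\tau_j(u,1)<mz$. For $u\ge1.5$, Chernoff's bound with $1+2s=u^2/z^2$ gives
$$\Pr(\bar U>u)\le\big[2\cosh(u)\exp(-u^2/(2z)-z/2)\big]^3.$$
The exponent $m$ has been lowered to 3 because the bracket is below 1.

*Two consequences.* This bound is below $0.0294$ at $u=1.5$ and below $0.00097$ at $u=1.9$. Beyond $1.9$, its logarithmic derivative is below $-9.6$. Integrating by parts,
$$\Pr(\bar U>1.5)<0.0294,\qquad \mathbb E[\bar U^5;\bar U>1.9]\le0.00097\cdot1.9^5\Big(1+\frac{5/1.9}{9.6-4/1.9}\Big)<0.033.\tag{10}$$

**Lemma A.3** *If $a\notin[0,\bar a]^K$, then lowering every coordinate above $\bar a$ to $\bar a$ strictly increases $J$.*

*Proof.* Lowering coordinates raises every $b_x$, which raises $r_x$ for given $a_x$. It therefore suffices to show that
$$\mathbb EF_t(U)<0\ \text{ for all }t>1,\qquad\text{where } F_t(u)=tf(tu)-f(u)=\frac{\rho(tu)-\rho(u)}u,$$
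for any $U$ that satisfies the bounds (8).

**Step 1: A bound that is free of $t$.** Let $l(u)=\rho_0(u_0^2/u^2-1)$. I claim that
$$\frac t{t-1}F_t(u)\le\max\{l(u),-f(u)\}.\tag{11}$$

Let $k(u)=-u^3\rho''(u)=u^3\operatorname{sech}^2(u)(1-u\tanh u)$. On $(0,1.19)$ the last factor is positive and concave, so $k(u)$ and $k(u)/u$ are log-concave. From $\eta(u_0)=1$, one finds that $k(u_0)=2\rho_0u_0^2$ and that the logarithmic derivative of $k(u)/u$ at $u_0$ is $1-\tanh u_0>0$. Hence $k(u)\le2\rho_0u_0u\le\rho_0(u_0^2+u^2)$ for $u\le u_0$.

Suppose $u\le u_0$. Then $F_t(u)\le(\rho_0-\rho(u))/u$. Also $F_t(u)/(t-1)$ is the average of $\rho'$ over $[u,tu]$, which is at most $\rho'(u)$. Adding the two bounds and using $\chi(u_0)=\rho_0$,
$$\frac t{t-1}F_t(u)\le\frac{\chi(u_0)-\chi(u)}u=\frac1u\int_u^{u_0}\frac{k(v)}{v^2}dv\le\frac{\rho_0}u\int_u^{u_0}\Big(\frac{u_0^2}{v^2}+1\Big)dv=l(u).$$

Suppose $u\ge u_0$, so that $\eta=\eta(u)\ge1$. Concavity of $\log f$ gives $f(tu)\le f(u)e^{-(t-1)\eta}\le f(u)t^{-\eta}$. By Bernoulli's inequality,
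$$\frac t{t-1}F_t(u)\le f(u)\frac{t^{2-\eta}-t}{t-1}\le f(u)\max\{1-\eta,-1\}.$$
For $u\ge1.11$ we have $\eta>2$, and (11) follows. On $[u_0,1.11]$, it remains to check $\rho'\le l$. The derivative of $\rho'-l$ is $(k(u_0)-k(u))/u^3$, which is first negative and changes sign at most once. So it is enough to check the endpoints. The difference is zero at $u_0$, and $\rho'(1.11)<-0.098<-0.094<l(1.11)$.

**Step 2: Taking expectations.** Let $V=S/z$. By (8), the right side of (11) at $u=U$ is at most $\rho_0(u_0^2V-1)+\max\{D(V),0\}$, where
$$D(V)=\rho_0(1-u_0^2V)-f\big((V-1/c_1)_+^{-1/2}\big),\qquad f(\infty)=0.$$
The function $D$ is decreasing, so the following values show that $D(V)\le5e^{-5V}$ for all $V\ge0$.

| $V$ | 0 | 0.7 | 0.8 | 0.9 | 1.0 | 1.1 |
|---|---|---|---|---|---|---|
| $D(V)$ is at most | 0.1393 | 0.0750 | 0.0540 | 0.0331 | 0.0128 | 0 |
| $5e^{-5V}$ at the next grid point is at least | 0.1509 | 0.0915 | 0.0555 | 0.0336 | 0.0204 | |

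By (9) and $\mathbb ES=1$,
$$\frac t{t-1}\mathbb EF_t(U)\le\rho_0(u_0^2/z-1)+5/445<-0.0127+0.0113<0.\qquad∎$$

**Lemma A.4** *On $(0,\bar a)^K$, we have $(\partial_i-\partial_j)^2J\le-0.01$ for all $i\ne j$.*

*Proof.* By symmetry, take the direction $h=(1,-1,0,\dots,0)$. Dots denote derivatives in this direction.

**Step 1: Differentiating (7).** Fix a group $x$ and set $h_0=h_x$. Write $b=b_x$, $U=U_x$, $u=a_x/b\le U$, and $W=U^2/c_1$. Define
$$\nu_{ji}=\frac{a_j^2}{c_ib^2}\le W,\qquad \xi_{ji}=\frac{a_jh_j}{c_ib},\qquad\text{so that}\qquad \xi_{ji}^2=\frac{\nu_{ji}h_j^2}{c_i}.$$
Let $\omega_{ji}$ be probability weights proportional to $w_{ji}/(1+\nu_{ji})^2$. Differentiating (7) once gives $\dot b=-\sum\omega\xi$. Differentiating again gives
$$b\ddot b+\dot b^2+\sum\omega_{ji}\frac{h_j^2}{c_i}=4\sum\omega\frac{(\dot b+\xi)^2}{1+\nu}\le4\sum\omega\xi^2-4\dot b^2 .$$
Therefore
$$b\ddot b\le\sum\omega_{ji}\frac{h_j^2}{c_i}(4\nu_{ji}-1)-5\dot b^2,\qquad \bar a\,\ddot r_x=U\big[\rho''(u)(h_x-u\dot b)^2+\chi(u)\,b\ddot b\big].\tag{12}$$
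The exact formulas bound $|\dot r_x|$ and $|\ddot r_x|$ by polynomials in $\bar U$. So $J$ may be differentiated under the expectation.

By (7) and Cauchy–Schwarz, $\sum w/(b^2(1+\nu))^2\ge1/S$. By (8), $S\le b^2(1+W)$. Hence
$$\omega_{ji}\le\frac{w_{ji}}S\Big(\frac{1+W}{1+\nu_{ji}}\Big)^2.\tag{13}$$

Let $\sigma_x=\sum_{j,i}h_j^2w_{ji}/S$. The pair $(S,\bar U)$ is invariant under permutations of the $m$ rows of $(E_{ji})$. Given this pair, each row therefore has expected share $1/m$ of $S$. Rows 1 and 2 enter all $K$ of the $\sigma_x$, and row 0 enters two of them. Thus
$$\mathbb E\Big[\sum_x\sigma_x\,\Big|\,S,\bar U\Big]=\frac{2K+2}m=2=\sum_{x=1}^Kh_x^2.\tag{14}$$

**Step 2: Two bounds on $\ddot r_x$.** Define
$$A(u)=\operatorname{sech}^2(u)\,\frac{5d(u)}{5-2d(u)},\qquad B(U)=0.09\,U(4U^2/c_1-1)_+ .$$
Suppose $U\le1.9$, so that $d(u)<5/2$ and $W<3/2$. Maximizing the quadratic $\rho''(u)(h_x-u\dot b)^2-5\chi(u)\dot b^2$ over $\dot b$ gives $h_x^2A(u)$. The function $(4\nu-1)_+/(1+\nu)^2$ is nondecreasing on $[0,3/2]$, and $\chi/c_1\le0.09$. So (12) and (13) give
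$$\bar a\,\ddot r_x\le h_x^2\,UA(u)+\sigma_xB(U).\tag{15}$$

For arbitrary $U$, the inequality $\rho''(u)\le4e^{-2u}(u-1)_+$ gives $\rho''\le0.1$ and $u^2\rho''\le0.3$. Since $\dot b^2\le\sum\omega\xi^2$, the bracket in (12) is at most $0.2h_x^2+1.48\sum\omega\xi^2$. With (13) and $\nu/(1+\nu)^2\le1/4$, this yields
$$\bar a\,\ddot r_x\le U\big[0.2h_x^2+0.15\,\sigma_x(1+W)^2\big].\tag{16}$$

**Step 3: A scalar inequality.** Let
$$\psi(U)=\frac{U^2}{1+W},\qquad G=0.56\psi^2-B,\qquad H(U)=G(U)+\frac{0.02}{U^2}.$$
I claim that on $(0,1.5]$, both $A$ and $G$ are increasing, and
$$UA(U)\le H(U)-0.288.\tag{17}$$

Where $d\le0$, the function $-A$ is a product of two nonnegative decreasing functions. Where $d\ge0$, write $A=5\rho''/(5-2d)$ and note that
$$\rho'''(u)=\operatorname{sech}^2(u)\,(3\tanh u+u-3u\tanh^2u)>0\quad\text{on }(0,1.5].$$
So $A$ is increasing.

For $U<\pi/4$, we have $G'=2.24U^3/(1+W)^3>0$, which exceeds $0.32$ once $U\ge0.6$. On $[\pi/4,1.5]$, the unimodal function $U/(1+W)^3$ exceeds $0.21$ at both endpoints. Hence, on that interval,
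$$G'=2.24U^3/(1+W)^3-1.08W+0.09\ge0.09.$$
So $G$ is increasing. These bounds also give $G'>0.04/U^3$ on $[0.6,1.5]$, so $H$ is increasing there.

On $(0,0.5]$, we have $A\le A(0.5)<-0.46$, and $0.46U+0.02/U^2>0.30$ by the inequality of arithmetic and geometric means. On $[0.5,0.6]$, we have $A\le A(0.6)<-0.379$, and $0.379U+H(U)$ is increasing with a value above $0.298$ at $0.5$. This proves (17) up to $0.6$.

On each remaining interval $[v,v+0.1]$,
$$UA(U)-H(U)\le\max\{vA(v+0.1),\,(v+0.1)A(v+0.1)\}-H(v).$$
The following values complete the proof of (17).

| $v$ | $A(v+0.1)\le$ | $H(v)\ge$ | resulting bound |
|---|---|---|---|
| 0.6 | −0.2975 | 0.1108 | −0.289 |
| 0.7 | −0.2206 | 0.1344 | −0.288 |
| 0.8 | −0.1514 | 0.1731 | −0.294 |
| 0.9 | −0.0914 | 0.2075 | −0.289 |
| 1.0 | −0.0409 | 0.2476 | −0.288 |
| 1.1 | 0.0002 | 0.2904 | −0.290 |
| 1.2 | 0.0326 | 0.3328 | −0.290 |
| 1.3 | 0.0573 | 0.3716 | −0.291 |
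| 1.4 | 0.0755 | 0.4040 | −0.290 |

**Step 4: Taking expectations.** Let $Q=\frac{\bar a}2\,\mathbb E[\sum_x\ddot r_x\mid S,\bar U]$. There are three cases, and each uses (14).

If $\bar U\le1.5$, then step 3 and (8) give $U_xA(u)\le-0.288+0.02S/z+G(\bar U)$. By (15),
$$Q\le-0.288+0.02S/z+0.56\psi(\bar U)^2.$$

If $1.5<\bar U\le1.9$, then $A(u)\le0.5/(5-2d(1.9))<0.15$, so $Q\le0.15\bar U+B(\bar U)$. This increasing bound is below $0.82$ at $1.7$ and below $1.12$ at $1.9$. The increasing function $0.56\psi^2$ exceeds $0.77$ at $1.5$ and $0.99$ at $1.7$. Hence
$$Q\le-0.288+0.56\psi(\bar U)^2+0.42.$$

If $\bar U>1.9$, then (16) gives $Q\le0.1\bar U^5$, while $0.56\psi(\bar U)^2>0.288$.

Finally, (8) gives $\psi(\bar U)\le z/S$. Combining the cases with (9) and (10),
$$\mathbb EQ\le-0.288+\frac{0.02}z+0.56z^2(1.9705)+0.42(0.0294)+0.0033<-0.004 .$$
Thus $\ddot J=2\,\mathbb EQ/\bar a<-0.01$. ∎

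### Proposition 2

Let $n=N/m$ and rescale effects as $\Delta=a/\sqrt n$. Put
$$J_N(a)=K\sqrt n\,R_N(a/\sqrt n)=\sum_xa_x\,q_x(a/\sqrt n),$$
where $q_x$ is now averaged over the tie-breaking order. Then $J_N$ is symmetric.

**Step 1: Convergence with all derivatives.** Fix $a\in(0,\infty)^K$. If $\ell/\sqrt n\to L>0$, then (5) with $\zeta=e^{-s/n}$ shows that the Laplace transform of $T_j(\ell)/n$ converges to that of $\tau_j(L,a_j)$ in (6). The limit law is continuous. Dominated convergence in (3) gives
$$q_x(a/\sqrt n)\to\frac12\int_0^\infty\operatorname{sech}^2(v)\Pr\Big(\sum_{j=0}^K\tau_j(v/a_x,a_j)>m\Big)dv=\mathbb Ef(a_x/b_x).$$
The equality holds because the event in the integrand is $\{v>a_x/b_x\}$.

Let $\varepsilon_t$ be the score increment at date $t$, and let $\mathbb E_0$ denote expectation when all effects are zero. Then
$$q_x(\Delta)=\mathbb E_0\Big[(1-\delta_x)\prod_{t=1}^N(1+\Delta_{x_t}\varepsilon_t)\Big],$$
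which is a polynomial in $\Delta$. For complex $\Delta_j$, the average of $|1+\Delta_j|$ and $|1-\Delta_j|$ is at most $(1+|\Delta_j|^2)^{1/2}$. Successive conditioning gives
$$|q_x(a/\sqrt n)|\le\exp\big(m\max_j|a_j|^2/2\big)\quad\text{for all }a\in\mathbb C^K.$$
By Vitali's theorem, each term of $J_N$ converges locally uniformly with all its derivatives. In particular, $J$ is smooth, and lemma A.4 holds on the closed box $[0,\bar a]^K$.

**Step 2: Maximizers of $J$.** By lemma A.3, $J$ attains its maximum, and only in the box. Suppose a maximizer had $a_i\ne a_j$. Exchanging these coordinates gives another maximizer. By lemma A.4, the midpoint of the two is strictly better. So all maximizers of $J$ lie on the diagonal of the box.

**Step 3: Maximizers of $J_N$ are bounded.** Suppose that, along a subsequence of maximizers $a^N$, some coordinates diverge and the others converge. By (4), the terms of $J_N(a^N)$ that belong to diverging coordinates tend to zero. By lemma A.2, the other terms do not decrease when the diverging coordinates are replaced by 1.

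Hence $\limsup J_N(a^N)\le J(a^\circ)$ for a point $a^\circ$ that has a coordinate equal to $1>\bar a$. By lemma A.3, $J(a^\circ)<\max J$. But step 1 gives $\liminf J_N(a^N)\ge\max J$, a contradiction.

**Step 4: Maximizers of $J_N$ are diagonal.** Suppose that for infinitely many $N$, some maximizer $a^N$ has $a_i^N\ne a_j^N$. Pass to a subsequence with $i,j$ fixed and $a^N\to a^\infty$. By step 1, $a^\infty$ maximizes $J$, so it lies on the diagonal of the box.

By step 1 and lemma A.4, $(\partial_i-\partial_j)^2J_N<0$ on a fixed ball around $a^\infty$ for all large $N$. That ball eventually contains both $a^N$ and the maximizer obtained by exchanging coordinates $i$ and $j$. Their midpoint is strictly better, a contradiction. This proves (i).

**Step 5: Equilibrium.** The leveling design has regret $R_N(\Delta^*,\dots,\Delta^*)$ at every state in the support of $\pi_{\Delta^*}$. By (i), this is its maximal regret. By lemma A.1, no design has lower average regret under $\pi_{\Delta^*}$. This proves (ii). ∎

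### Corollaries 3 and 4

Corollary 3(i) is (3) on the diagonal, with $i$ the position of the group in the tie-breaking order.

For (ii), steps 1 to 4 give $\sqrt NR^*\to\sqrt m\max J/K$. Write the common coordinate as $a/\sqrt m$. The limit becomes $\max_a\frac a2(1-C(a^2))$, where
$$C(t)=\int_0^\infty\operatorname{sech}^2(u)\Pr\Big(\sum_{j=0}^K\tau_j(u,1)\le t\Big)du$$
is a distribution function. By (6), with $w=(1+2s)^{-1/2}$, its Laplace–Stieltjes transform is
$$\int_0^\infty\frac{\cosh^{K-1}u}{\cosh^{K+1}(u/w)}\,du=\sum_i\beta_iw^{2i+1}.$$
Since $w^{2i+1}$ is the transform of $\chi^2_{2i+1}$, the formula follows.

For corollary 4, step 3 gives $\Delta^*=O(N^{-1/2})$. Under $\pi_{\Delta^*}$, we have $|\mu_{tx}-\mu_{tx'}|\le\Delta^*$. So the prior is eventually supported on the restricted state space, and step 5 applies unchanged. ∎

### Proposition 5

Let $g(u)=u\tanh u$ and $\phi(u)=\tanh(u)/u$, with $\phi(0)=1$. Let $u_*$ maximize $f\sqrt g=\rho\sqrt\phi$, and let stars denote values at $u_*$. Both $\rho$ and $\phi$ decrease beyond $u_0$, so $u_*\le u_0$ and $g_*\le1-u_0$. For all $u\ge0$,
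$$\frac{2f(u)}{f_*}+\frac{g(u)}{g_*}\ge3,\qquad \frac{2\rho(u)}{\rho_*}+\frac{\phi(u)}{\phi_*}\le3.\tag{18}$$
To see this, note that both left sides equal 3 and are stationary at $u_*$. The first is minimized there because $-f'/g'=1/(2u+\sinh2u)$ is decreasing. The second decreases beyond $u_0$ and is concave on $[0,u_0]$. Concavity holds because $\rho''<0$ there, $\phi(u)=\int_0^1\operatorname{sech}^2(uv)\,dv$, and $\operatorname{sech}^2$ is concave on $[0,0.65]$.

**(i)** Let $\alpha_x=\sqrt{g_*/n_x}$. Then $p_x\alpha_x^3=C:=(g_*\Lambda/N)^{3/2}$ for all $x$, and $\sum_xp_x\alpha_x=CN/g_*$. Use the symmetric prior whose magnitudes solve $\Delta_x^2\lambda_x=\alpha_x^3$. They satisfy $\Delta_x\le\alpha_x$ and
$$\Delta_x/\alpha_x=(\Delta_x/\lambda_x)^{1/3}\ge1-\Delta_x^2\ge1-\alpha_x^2.$$

Take any design, and let $N_x$ be the number of subjects it draws from group $x$. Wald's identity gives $\mathbb E[\theta_xI_x]=\Delta_x\mathbb EN_x$. Conditioning on the data turns this into $\mathbb Eg(\lambda_x|I_x|)=\lambda_x\Delta_x\mathbb EN_x$. By (1) and (18), Bayes regret is at least
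$$\frac{f_*}2\sum_xp_x\Delta_x\Big(3-\frac{\lambda_x\Delta_x\mathbb EN_x}{g_*}\Big)\ge\frac{f_*}2\Big(\frac{2CN}{g_*}-3KC\Big)=\frac{\gamma_*\Lambda^{3/2}}{\sqrt N}\Big(1-\frac{3g_*K}{2N}\Big).$$
Since $g_*<2/3$, the claim follows.

**(ii)** Fix $\epsilon\in(0,1/2)$ and a state with magnitudes $\Delta_x$. Put $a_x=\Delta_x\sqrt{n_x}$, and write $\langle\cdot\rangle$ for the average over groups with weights $n_x/N$. Regret equals $\Lambda^{3/2}N^{-1/2}\langle a_xq_x\rangle$. All $o(1)$ terms below are uniform in the state and the group.

Let $L$ be the largest number in $(0,2]$ with $L^2\langle\phi(a_xL)\rangle\le1-\epsilon$. Since $\phi\le1$, we have $L\ge\sqrt{1-\epsilon}$. Put $\ell_x=\lceil L\sqrt{n_x}\rceil$. If run indefinitely, the design has $|I_x|=\ell_x$ for all $x$ at date $M=\sum_xT_x(\ell_x)$.

By (2), $\mathbb ET_x(\ell_x)=(1+o(1))\,n_xL^2\phi(a_xL)$. Indeed, $\lambda_x/\Delta_x\to1$ when $\Delta_x\le n_x^{-1/4}$, and otherwise both $\tanh(\lambda_x\ell_x)$ and $\tanh(a_xL)$ tend to 1. So $\mathbb EM\le(1-\epsilon+o(1))N$. Also by (2), $\operatorname{Var}M=O(\sum_xn_x^2)=o(N^2)$. Hence $\Pr(M>N)=o(1)$.

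Stopping the supermartingale $f(\lambda_x|I_x|)$ at $\min\{M,N\}$ gives $q_x\le f(a_xL)+\Pr(M>N)$. Together with (4),
$$a_xq_x\le\frac{\rho(a_xL)}L+\min\Big\{a_x\Pr(M>N),\frac7{a_x}\Big\}=\frac{\rho(a_xL)}L+o(1).$$

If $L=2$, the leading term is at most $\rho_0/2<\gamma_*$. Otherwise $L^2\langle\phi\rangle=1-\epsilon$, where $\rho$ and $\phi$ are evaluated at $a_xL$. The inequality of arithmetic and geometric means and (18) then give
$$\frac{\langle\rho\rangle}L=\frac{\langle\rho\rangle\sqrt{\langle\phi\rangle}}{\sqrt{1-\epsilon}}\le\frac{\gamma_*}{\sqrt{1-\epsilon}}\Big(\frac13\Big\langle\frac{2\rho}{\rho_*}+\frac\phi{\phi_*}\Big\rangle\Big)^{3/2}\le\frac{\gamma_*}{\sqrt{1-\epsilon}}.$$
Letting $\epsilon\to0$ proves the upper bound. Part (i) matches it, because $K/N\le1/\min_xn_x\to0$. ∎

### Corollary 6

Every subsequence has a further subsequence on which $K$ is constant or tends to infinity. In the first case, apply proposition 2, or lemma A.1 if $K=1$. In the second, apply proposition 5. ∎
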